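# On the sharpness of the step size bound for an anchored forward-reflected-backward method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakajo proved strong convergence of an anchored forward-reflected-backward method in a uniformly smooth Banach space with 2-uniform convexity constant $c$, for step sizes in a compact subset of $(0,c/(2L))$. We show that, for every $c\in(0,1)$, this bound is exact already for a linear equation without constraints. We construct a uniformly smooth norm on $\mathbb R^5$ with constant $c$, arbitrarily close to the Euclidean norm, and one monotone affine mapping with $L=1$. For each step size in $(c/2,1]$, the method fails to converge from a nonempty open set of starting points. The duality mapping can have any prescribed modulus of continuity weaker than Lipschitz. In contrast, if the duality mapping is Lipschitz continuous, or the space is $L_p$ with $1<p\le2$, the bound can be strictly enlarged for all solvable monotone Lipschitz variational inequalities.

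2020 *Mathematics Subject Classification.* 47H05, 47J25, 49J40, 46B20.

*Key words and phrases.* Forward-reflected-backward method, sharp step size, variational inequalities, 2-uniformly convex spaces, duality mapping.

## 1. Introduction

In what follows, $E$ is a smooth real Banach space with dual $E^*$ and duality mapping $J$. We look for a zero of $A+B$, where $A\subset E\times E^*$ is maximal monotone and $B$ is monotone and $L$-Lipschitz continuous. If $A$ is the normal cone operator of a closed convex set $C$, this is the variational inequality problem for $B$ on $C$. If $A=0$, it is the equation $Bx=0$.

In a Hilbert space, Tseng [12] solved the problem with two evaluations of $B$ per step. Malitsky and Tam [6] needed only one. Their iteration
$$x_{n+1}=J^A_{\lambda_n}\big(x_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\big)$$
converges weakly if a solution exists and $0<\inf\lambda_n\le\sup\lambda_n<1/(2L)$. Nakajo [7] added an anchor $u\in E$ and passed to Banach spaces:
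$$\begin{cases}x_1,x_2\in C,\\ x_{n+1}=J^A_{\lambda_n}J^{-1}\big(Jx_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})-\alpha_n(Jx_n-Ju)\big).\end{cases}\tag{1}$$
Here $B$ is defined on a closed convex set $C\supset D(A)$, the space $E$ is uniformly smooth, and for some $c>0$,
$$\|x+y\|^2\ge\|x\|^2+2\langle y,Jx\rangle+c\|y\|^2\qquad(x,y\in E).\tag{2}$$
Nakajo obtained strong convergence when $\sup\lambda_n<c/(2L)$ and
$$\inf\lambda_n>0,\qquad 0<\alpha_n\le1,\qquad\alpha_n\to0,\qquad\textstyle\sum\alpha_n=\infty.\tag{3}$$
The factor $1/2$ also appears in other anchored [3] and non-Euclidean [4, 5] versions of the method.

For the unanchored method in Hilbert spaces, Shehu [10] recently showed that $1/(2L)$ is optimal. In that example $A$ is a rotation, so it does not concern variational inequalities. For $A=0$ and affine $B$, the Hilbert space threshold is in fact the larger number $1/(\sqrt3L)$; see [11]. We know of no earlier variational inequality for which (1) fails with a constant step size below $c/(\sqrt3L)$. One might therefore expect that Nakajo's theorem for variational inequalities [7, Theorem 4.2] can be improved, at least for linear equations or in nearly Euclidean spaces.

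We show that it cannot. For each $c\in(0,1)$, Theorem 3.3 gives one nearly Euclidean, uniformly smooth norm on $\mathbb R^5$ satisfying (2), and one linear equation with $L=1$. For this equation, (1) fails from an open set of starting points for every step size in $(c/2,1]$, every anchor and every sequence $\alpha_n\to0$. The duality mapping can be Hölder continuous on bounded sets with every exponent below $1$.

The duality mapping in such an example cannot be Lipschitz continuous. Theorem 4.5 enlarges the bound to $(1+\varepsilon)c/(2L)$ when $A$ is 3-cyclically monotone and the Bregman distance of $\|\cdot\|^2$ is symmetric up to a constant factor. This covers variational inequalities, with variable step sizes, in $L_p$ for $1<p\le2$ and in 2-uniformly convex spaces with Lipschitz continuous $J$. We do not compute $\varepsilon$, and we do not decide what happens at the endpoint $c/(2L)$ in our example.

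Our construction borrows a device from the work of Goujaud, Taylor and Dieuleveut [2] on the heavy-ball method. They realize a robust cycle on roots of unity by means of the squared distance to a polygon. The new points here are the superposition of a fast and a slow cycle, which reaches the constant $1/2$, and the insertion of countably many such cycles into one norm with a prescribed constant $c$.

## 2. Preliminaries

A smooth space is 2-uniformly convex exactly when (2) holds for some $c>0$, and in $L_p$ with $1<p\le2$ one may take $c=p-1$; see [13]. We write $c_E$ for the largest such constant. A smooth space is uniformly smooth exactly when $J$ is uniformly continuous on bounded sets.

Assume (2). Then $E$ is reflexive and $J$ is bijective. The function $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies
$$\phi(x,y)\ge c\|x-y\|^2,\qquad\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle,\tag{4}$$
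$$\phi(x,z)=\phi(x,y)+\phi(y,z)+2\langle x-y,Jy-Jz\rangle.\tag{5}$$
For a nonempty closed convex set $F$, the generalized projection $z=\Pi_Fu$ minimizes $\phi(\cdot,u)$ over $F$. It satisfies $\langle w-z,Ju-Jz\rangle\le0$ for all $w\in F$.

**Theorem 2.1** (Rockafellar [9]). *Let $E$ be reflexive, smooth and strictly convex, and let $r>0$. A monotone operator $A\subset E\times E^*$ is maximal if and only if $J+rA$ is onto.*

The resolvent of $A$ is $J^A_r=(J+rA)^{-1}J$. A maximal monotone operator has a closed convex set of zeros, and its graph is sequentially closed for weak convergence in $E$ and strong convergence in $E^*$.

We call $A$ *3-cyclically monotone* if
$$\langle x-y,x^*\rangle+\langle y-z,y^*\rangle+\langle z-x,z^*\rangle\ge0$$
for all $(x,x^*),(y,y^*),(z,z^*)\in A$. The subdifferential of a proper lower semicontinuous convex function has this property and is maximal monotone [8]. For the indicator function of $C$, the resolvent is $\Pi_C$, and the zeros of $A+B$ form the set
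$$VI(C,B)=\{z\in C:\langle x-z,Bz\rangle\ge0\text{ for all }x\in C\}.$$

**Theorem 2.2** (Nakajo [7, Theorem 4.2]). *Let $E$ be uniformly smooth and satisfy (2). Let $C\subset E$ be closed and convex, and let $B:C\to E^*$ be monotone and $L$-Lipschitz continuous with $VI(C,B)\ne\emptyset$. Assume (3) and $\sup\lambda_n<c/(2L)$. Then every sequence (1) with $J^A_{\lambda_n}=\Pi_C$ converges strongly to $\Pi_{VI(C,B)}u$.*

## 3. The main result

We write $\mathbb R^5=\mathbb R\times\mathbb C^2$ and identify $w\in\mathbb C^2$ with $(0,w)$. The Euclidean norm is $|\cdot|$, and the real Euclidean inner product serves as the duality pairing. Put
$$z=(1,0),\qquad B_0(s,w)=(s/2,-iw),\qquad Bx=B_0(x-z).\tag{6}$$
Then $B$ is a monotone affine bijection whose only zero is $z$.

We first construct periodic orbits. A cycle of length four makes the estimates of [7] exact, but it is incompatible with the required convexity. A second, slow cycle restores convexity at an arbitrarily small cost.

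**Lemma 3.1.** *Let $0<b<2\lambda$. There are an integer $N$, a unitary map $U$ of $\mathbb C^2$ with $U^N=I$ and no nonzero fixed vector, and sequences $\xi_n=U^n\xi_0$, $p_n=U^np_0$ such that*
$$p_{n+1}=p_n-\lambda B_0(2\xi_n-\xi_{n-1}),\qquad|\xi_n|=|\xi_0|\ge1,\qquad|\xi_{n+1}-\xi_n|\ge\sqrt2,\tag{7}$$
$$\langle\xi_n-\xi_{n+k},\,p_n-b\xi_n\rangle>0\qquad(1\le k\le N-1).\tag{8}$$

*Proof.* For $0<t<\pi/2$ put
$$\beta(t)=i\lambda\frac{2-e^{-2it}}{e^{2it}-1}=\lambda\big(\sin2t+\tfrac12\cot t\big)+i\lambda\big(\cos2t-\tfrac12\big).$$
The addition formulas give
$$G_k(t):=\operatorname{Re}\big[(\beta(t)-b)(1-e^{-2ikt})\big]=\sin kt\,\Big[\lambda\frac{\sin(k-1)t}{\sin t}+4\lambda\sin t\,\sin(k+1)t-2b\sin kt\Big].$$
Take a multiple $N$ of $4$ so large that $t=\pi/N$ and $\tau=\sin t$ satisfy $\tau\le1/16$ and $8\lambda\tau<2\lambda-b$. Define
$$R=\sqrt{2/\tau},\qquad U=\operatorname{diag}(i,e^{2it}),\qquad\xi_0=(1,R),\qquad p_0=(\beta(\pi/4),R\beta(t)).$$
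Then (7) holds by the definition of $\beta$, and the left side of (8) equals $G_k(\pi/4)+R^2G_k(t)$.

For $k\equiv0,1,2,3\pmod4$, the values of $G_k(\pi/4)$ are $0$, $2\lambda-b$, $3\lambda-2b$ and $\lambda-b$. All of them exceed $-\lambda$.

For $k=1$ we have $G_1(t)\ge-4\lambda\tau^2$. Hence the left side of (8) is at least $2\lambda-b-8\lambda\tau>0$.

For $2\le k\le N-1$ we have
$$\sin(k+1)t\ge0,\qquad\sin(k-1)t\ge\tau,\qquad\tau\le\sin kt\le2\sin(k-1)t.$$
The bracket in $G_k(t)$ is thus at least $\lambda(\tau^{-1}-8)\sin(k-1)t\ge\lambda/2$. So $R^2G_k(t)\ge\lambda$, and (8) follows. □

**Lemma 3.2.** *Let $0<c<1$ and $\lambda>c/2$. There are periodic sequences $\xi_n,p_n$ satisfying (7), numbers $\gamma>c$, $M\ge3$ and $r\in(0,1/2]$, and a real function $\psi\in C_c^\infty(\mathbb C^2\setminus\{0\})$ such that $I+\psi''\ge\gamma I$ everywhere and*
$$w+\nabla\psi(w)=p_n+M(w-\xi_n)\qquad\text{whenever }|w-\xi_n|\le r.\tag{9}$$

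*Proof.* Choose $c<\gamma<b<\min\{1,2\lambda\}$ and apply Lemma 3.1. For $m\ge3$ put $\zeta_n=\xi_n-(p_n-b\xi_n)/m$. By (8), we can fix $m$ so large that
$$\langle\zeta_n-\zeta_{n+k},\,\xi_n-\zeta_n\rangle>0\qquad(1\le k\le N-1).$$
Let $P$ be the convex hull of the points $\zeta_n$. Since these inequalities are strict, $\zeta_n$ is the point of $P$ nearest to $w$ for all $w$ close to $\xi_n$. With $M=b+m$, the function
$$f_0(w)=\tfrac b2|w|^2+\tfrac m2\operatorname{dist}(w,P)^2$$
therefore has gradient $p_n+M(w-\xi_n)$ near $\xi_n$.

Convolve $f_0$ with a radial mollifier of small support and subtract a constant, so that the resulting function $f$ vanishes at $0$. Then $bI\le f''\le MI$, and $\nabla f=\nabla f_0$ near each $\xi_n$. Also $f\circ U=f$, which forces $\nabla f(0)=0$. Thus $g=f-\frac12|\cdot|^2$ satisfies $|g(w)|\le M|w|^2$ and $|\nabla g(w)|\le M|w|$.

Let $\chi\in C_c^\infty(\mathbb R)$ take values in $[0,1]$ and equal $1$ near $0$. Put $\chi_l(w)=\chi(l^{-1}\log|w|)$ and $\psi=\chi_lg$. The first and second derivatives of $\chi_l$ are $O(l^{-1}|w|^{-1})$ and $O(l^{-1}|w|^{-2})$. Hence, uniformly in $w$,
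$$I+\psi''=(1-\chi_l)I+\chi_lf''+O(1/l).$$
For large $l$ this is at least $\gamma I$, and $\chi_l=1$ near each $\xi_n$. This gives (9) for small $r$. □

We can now state the main theorem.

**Theorem 3.3.** *Let $0<c<1$ and $\eta>0$. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a uniformly smooth space $E=(\mathbb R^5,\|\cdot\|)$ with the following properties.*

(a) *$(1-\eta)|x|^2\le\|x\|^2\le(1+\eta)|x|^2$ for all $x$, and $|Jx-Jy|\le|x-y|+\omega(|x-y|)$ for $|x|,|y|\le1$.*

(b) *$c_E=c$, and the mapping $B:E\to E^*$ in (6) has Lipschitz constant exactly $1$.*

(c) *Let $u\in E$, let $\alpha_n\in[0,1]$ tend to $0$, and let $\lambda_n>0$ tend to a limit in $(c/2,1]$. Then there is a nonempty open set of pairs $(x_1,x_2)$ for which the sequence (1), with $A=0$ and $C=E$, is bounded and satisfies*
$$\liminf_{n\to\infty}\|x_n-z\|>0,\qquad\liminf_{n\to\infty}\|x_{n+1}-x_n\|>0.$$

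*Proof.* We may assume that $\eta\le1/2$ and $c(1+\eta)<1$.

**(i) Constants attached to a step size.** Fix $\lambda\in(c/2,1]$ and take the objects of Lemma 3.2. Put $\Lambda(s,w)=(s,Mw)$, and define a linear map on $\mathbb R^5\times\mathbb R^5$ by
$$T(h,k)=\big(h-\lambda\Lambda^{-1}B_0(2h-k),\,h\big).$$
Its eigenvalues are the roots of $X^2-(1-2\nu)X-\nu$, where $\nu=\lambda/2$ or $\nu=\pm i\lambda/M$. In the first case the polynomial is negative at $0$ and positive at $\pm1$. In the second case the roots have squared moduli $\frac12\big(1\pm\sqrt{1-4\lambda^2/M^2}\big)$. So $T$ has spectral radius less than $1$.

Consequently there are $\kappa<1$ and a norm $\mathcal N$ such that $\mathcal N\circ T\le\kappa\mathcal N$ and $\mathcal N(h,k)\ge\max\{|h|,|k|\}$. Put $R_0=|\xi_0|+1$ and choose $\delta>0$ such that
$$\mathcal N(h,0)\le(1-\kappa)r\qquad\text{whenever }|h|\le6R_0\delta/c.\tag{10}$$
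Finally, choose $\rho>1$ so that the shell $\{1/\rho<|w|<\rho\}$ contains the support of $\psi$ and all the balls $\{|w-\xi_n|\le r\}$.

**(ii) A homogeneous perturbation.** For $0<\sigma\le1$ define
$$\Psi(s,w)=\sigma^2s^2\psi\Big(\frac w{\sigma s}\Big)\quad(s\ne0),\qquad\Psi(0,w)=0.$$
This function is even, homogeneous of degree two and $C^\infty$ away from the origin. It is supported in the cone
$$\Gamma=\{(s,w):\sigma|s|/\rho\le|w|\le\sigma\rho|s|\}.$$
With $v=w/(\sigma s)$ we have
$$\nabla\Psi=\big(\sigma^2s(2\psi(v)-\langle v,\nabla\psi(v)\rangle),\ \sigma s\nabla\psi(v)\big),\qquad\Psi''=\begin{pmatrix}0&0\\0&\psi''(v)\end{pmatrix}+O(\sigma).$$
The error is uniform because $\psi$ has compact support. In particular, there is $K$, independent of $\sigma$, such that $\nabla\Psi$ is $K$-Lipschitz continuous and $|\nabla\Psi(x)|\le K\sigma|x|$.

Since $c(1+\eta)<1$ and $c<\gamma$, all sufficiently small $\sigma$ satisfy
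$$|\Psi(s,w)|\le\frac\eta2s^2,\qquad I+\Psi''\ge c\begin{pmatrix}1+\eta&0\\0&I\end{pmatrix}\quad\text{on }\mathbb R^5\setminus\{0\}.\tag{11}$$
By (9) and the formula for $\nabla\Psi$, they also satisfy the following. If $x=z+\sigma(\xi_n+h)$ with $h\in\mathbb R^5$ and $|h|\le r$, then
$$x\in\Gamma\setminus\{0\},\qquad\big|\sigma^{-1}(x+\nabla\Psi(x)-z)-p_n-\Lambda h\big|\le\delta.\tag{12}$$

**(iii) The norm.** The intervals $(\lambda-\delta,\lambda+\delta)$ from (i) cover $(c/2,1]$. Select a countable subcover, and mark the objects belonging to its $j$-th member with the index $j$. Choose $\sigma_1,\sigma_2,\dots$ successively, so small that (11) and (12) hold and
$$(K_j+\rho_j)\sigma_j\le2^{-j},\qquad\rho_{j+1}\sigma_{j+1}<\sigma_j/\rho_j,\qquad K_jt\le2^{-j}\omega(t)\quad(0\le t\le2\sigma_j).$$
Then distinct cones $\Gamma_j$ meet only at the origin. Put
$$Q(x)=\tfrac12|x|^2+\sum_j\Psi_j(x).$$
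The series and its gradient converge uniformly on bounded sets, so $Q$ is $C^1$. Off the line $\{w=0\}$ the sum is locally finite, so $Q$ is $C^\infty$ there. By (11),
$$(1-\eta)s^2+|w|^2\le2Q(s,w)\le(1+\eta)s^2+|w|^2.\tag{13}$$
For $x$ off that line, (11) and (13) give
$$\langle y,Q''(x)y\rangle\ge c\max\{2Q(y),|y|^2\}.$$
Integrate along segments which miss the line, and pass to arbitrary segments by continuity. We obtain
$$Q(x+y)\ge Q(x)+\langle y,\nabla Q(x)\rangle+cQ(y),\qquad|\nabla Q(x)-\nabla Q(y)|\ge c|x-y|.\tag{14}$$

Thus $Q$ is convex, even, homogeneous of degree two and positive away from $0$. Hence $\|x\|=\sqrt{2Q(x)}$ is a norm, $J=\nabla Q$, and (2) holds. As $J$ is continuous and the dimension is finite, $E$ is uniformly smooth.

For $|x|,|y|\le1$,
$$|\nabla\Psi_j(x)-\nabla\Psi_j(y)|\le K_j\min\{|x-y|,2\sigma_j\}\le2^{-j}\omega(|x-y|).$$
Together with (13), this proves (a). The lower bound in (13) and $\eta\le1/2$ also give
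$$\|B_0(s,w)\|_{E^*}^2\le\frac{s^2}{4(1-\eta)}+|w|^2\le\|(s,w)\|^2,$$
so $B$ is $1$-Lipschitz continuous.

**(iv) Trapping of the iterates.** Let $u$, $\alpha_n$ and $\lambda_n$ be as in (c). Choose a member $(\lambda-\delta,\lambda+\delta)$ of the subcover which contains $\lim\lambda_n$, and omit its index. At the points considered in (12) we have $Jx=x+\nabla\Psi(x)$. These points form a bounded set. So there is $n_0\ge2$ such that, for all $n\ge n_0$ and all such points $x$,
$$|\lambda_{n-1}-\lambda|<\delta,\qquad\alpha_n|Jx-Ju|\le\sigma\delta.$$

Write $x_n=z+\sigma(\xi_n+h_n)$, and suppose that $\mathcal N(h_n,h_{n-1})<r$ for some $n\ge n_0$. Define $h'$ by $(h',h_n)=T(h_n,h_{n-1})$, and put $x'=z+\sigma(\xi_{n+1}+h')$. Then $|h'|<r$ and $|Bx_n|,|Bx_{n-1}|\le\sigma R_0$. By (7),
$$p_n+\Lambda h_n-\lambda\sigma^{-1}(2Bx_n-Bx_{n-1})=p_{n+1}+\Lambda h'.$$
Compare this with (1), using (12) at $x_n$ and at $x'$. The two uses of (12) contribute an error of at most $2\delta$, the anchor at most $\delta$, and the step sizes at most $3R_0\delta$. Therefore
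$$\sigma^{-1}|Jx_{n+1}-Jx'|\le6R_0\delta.$$
By (14), $|h_{n+1}-h'|\le6R_0\delta/c$. Now (10) yields
$$\mathcal N(h_{n+1},h_n)\le\kappa\,\mathcal N(h_n,h_{n-1})+(1-\kappa)r<r.$$

Hence the condition $\mathcal N(h_{n_0},h_{n_0-1})<r$ implies $|h_n|<1/2$ for all $n\ge n_0$. In that case $\{x_n\}$ is bounded and, by (7),
$$|x_n-z|\ge\sigma/2,\qquad|x_{n+1}-x_n|\ge(\sqrt2-1)\sigma\qquad(n\ge n_0).$$
Since $J$ and $B$ are homeomorphisms and $\lambda_{n-1}>0$, each map $(x_{n-1},x_n)\mapsto(x_n,x_{n+1})$ is a homeomorphism of $E\times E$. So the condition at time $n_0$ defines a nonempty open set of pairs $(x_1,x_2)$. This proves (c).

**(v) Exactness of the constants.** Suppose that $c_E>c$, or that $B$ has a Lipschitz constant less than $1$. Then Theorem 2.2 with $\alpha_n=1/n$ gives convergence from all starting points for some constant step size in $(c/2,1]$. This contradicts (c), and (b) follows. □

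## 4. Spaces in which the bound can be enlarged

We consider the following condition on a smooth space $E$.

**Condition (S).** There is $\Theta\ge1$ such that $\phi(y,x)\le\Theta\phi(x,y)$ for all $x,y\in E$.

**Example 4.1.** If (2) holds and $J$ is $D$-Lipschitz continuous, then (4) gives (S) with $\Theta=2D/c$.

**Example 4.2.** The space $L_p$, $1<p\le2$, satisfies (S) with $\Theta$ depending only on $p$. To see this, put
$$\Delta(a,b)=|a|^p-|b|^p-p|b|^{p-1}\operatorname{sgn}(b)(a-b).$$
The ratio $\Delta(b,a)/\Delta(a,b)$ is homogeneous of degree zero and continuous off the diagonal. It tends to $1$ at nonzero points of the diagonal, so it is bounded by some $\Theta\ge1$. For unit vectors $x,y$ we have $\int\Delta(x,y)=\frac p2\phi(x,y)$, which gives (S) on the unit sphere. The general case follows from $\phi(ax,by)=(a-b)^2+ab\,\phi(x,y)$ for $a,b\ge0$.

For convex functions on $\mathbb R^n$, condition (S) is a form of the engulfing property from the theory of the Monge–Ampère equation. Estimates like the following are known there; see Forzani and Maldonado [1]. We include a proof.

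**Lemma 4.3.** *Under (S), there is $K$, depending only on $\Theta$, such that for all $x,y,z\in E$ and $|t|\le1$,*
$$\phi(y+t(x-y),y)\le K|t|^{1+1/\Theta}\phi(x,y),\qquad\phi(x,z)\le K\big(\phi(x,y)+\phi(y,z)\big).$$

*Proof.* Put $y_t=y+t(x-y)$ and $f(t)=\phi(y_t,y)$. Then $f$ is convex and differentiable, $f(0)=f'(0)=0$, and
$$\phi(y_a,y_b)=f(a)-f(b)-f'(b)(a-b).$$
For $t>0$, condition (S) gives
$$(1+1/\Theta)f(t)\le tf'(t)\le(1+\Theta)f(t).$$
Hence $f(t)\le t^{1+1/\Theta}f(1)$ for $0\le t\le1$, and $f'(t)\le(1+\Theta)t^\Theta f(1)$ for $t\ge1$. In the same way, $f(-t)\le t^{1+1/\Theta}f(-1)$ for $0\le t\le1$.

Let $a=2\Theta$ and $m=-f'(-1)\ge f(-1)$. Then
$$am\le\phi(y_a,y_{-1})\le\Theta\phi(y_{-1},y_a)\le\Theta\big(m+(a+1)f'(a)\big).$$
So $f(-1)\le m\le(a+1)(1+\Theta)a^\Theta f(1)$, which proves the first estimate.

Adding (5) for $x$ and for $y_{-1}=2y-x$ gives $\phi(x,z)\le f(1)+f(-1)+2\phi(y,z)$. This proves the second. □

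For the rest of this section, $E$ is uniformly smooth and satisfies (2) and (S). The set $C\subset E$ is closed and convex, $A$ is maximal monotone and 3-cyclically monotone with $D(A)\subset C$, and $B:C\to E^*$ is monotone and $L$-Lipschitz continuous. For a sequence (1) with positive step sizes, put
$$d_n=x_n-x_{n-1},\qquad e_n=\frac{Bx_n-Bx_{n-1}}L,\qquad\mu_n=\frac{2L\lambda_n}c,\qquad g_n=\alpha_n(Ju-Jx_n).$$
Then $\|e_n\|\le\|d_n\|$, and (1) says that
$$v_{n+1}:=-Bx_n+\lambda_n^{-1}\big(Jx_n-Jx_{n+1}-L\lambda_{n-1}e_n+g_n\big)\in Ax_{n+1}.\tag{15}$$
We also put
$$q_n=\phi(x_{n+1},x_n)+c\mu_{n-1}\langle d_{n+1},e_n\rangle+\frac c2\big(\|d_n\|^2-\|d_{n+1}\|^2\big),$$
$$D_n=c\|d_n\|^2+\sum_{k=n}^{n+4}\phi(x_{k+1},x_k).$$

The number $q_n$ measures the decrease of the energy used in [7]. The next lemma shows that, apart from the effect of the anchor, this decrease cannot nearly vanish at five consecutive steps.

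**Lemma 4.4.** *There is $\varepsilon\in(0,1/5]$, depending only on $\Theta$, such that $\sup\mu_n\le1+\varepsilon$ implies*
$$\sum_{k=n}^{n+4}\big(q_k+c^{-1}\|g_k\|^2\big)\ge\varepsilon D_n\qquad(n\ge2).$$

*Proof.* Otherwise there is a sequence of counterexamples with the same $\Theta$ and with $\varepsilon\to0$. All other data, including $E$ and $c$, may vary. Limits below refer to this sequence.

In a counterexample $D_n>0$. Shift the indices so that $n=0$. Multiply the vectors $x_k$, $Bx_k$, $v_k$ and $g_k$ by a common positive number so that $D_0=6c$. This preserves all the relations that we use.

We have
$$\frac{q_k}c=\Big[\frac{\phi(x_{k+1},x_k)}c-\|d_{k+1}\|^2\Big]+\frac12\big(\|d_{k+1}\|-\|d_k\|\big)^2+\Big[\|d_k\|\|d_{k+1}\|+\mu_{k-1}\langle d_{k+1},e_k\rangle\Big].$$
For $0\le k\le4$, the first two terms are nonnegative and the third is at least $-6\varepsilon$. So each of them tends to $0$, and so does $\|g_k\|/c$. From $D_0=6c$ we get $\|d_k\|\to1$ for $0\le k\le5$. Since $0<\mu_{k-1}\le1+\varepsilon$ and $\|e_k\|\le\|d_k\|$, it follows that
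$$\phi(x_{k+1},x_k)/c\to1,\qquad\mu_{k-1}\to1,\qquad\langle d_{k+1},e_k\rangle\to-1\qquad(0\le k\le4).\tag{16}$$

Put $r_k=c^{-1}(Jx_{k+1}-Jx_k)+e_k$. We claim that
$$\langle d_l,r_k\rangle\to0\qquad(0\le k\le4,\ 1\le l\le5).\tag{17}$$
Let $w=x_j-x_{k+1}$ with $0\le j\le5$, and fix $|t|\le1$. By (4) and (16),
$$c^{-1}\phi(x_{k+1}+tw,x_k)\ge\|d_{k+1}+tw\|^2\ge-2\langle d_{k+1}+tw,e_k\rangle-\|e_k\|^2\ge1-2t\langle w,e_k\rangle-o(1).$$
By (S) and Lemma 4.3, $\phi(x_j,x_{k+1})/c$ is bounded in terms of $\Theta$. So (5) and Lemma 4.3 give
$$c^{-1}\phi(x_{k+1}+tw,x_k)\le K'|t|^{1+1/\Theta}+1+2tc^{-1}\langle w,Jx_{k+1}-Jx_k\rangle+o(1),$$
where $K'$ depends only on $\Theta$. Using both signs of $t$, we obtain $\limsup2|\langle w,r_k\rangle|\le K'|t|^{1/\Theta}$ for $t\neq0$. Letting $t\to0$ and taking differences in $j$ proves (17).

Put $m_{kl}=\langle d_l,e_k\rangle$ for $1\le k,l\le4$. We estimate the sum of these sixteen numbers in three parts. First, by (16),
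$$m_{12}+m_{23}+m_{34}\to-3.$$

Second, (15) can be written as
$$\frac{v_{k+1}+Bx_{k-1}}L=\Big(\frac{2-\mu_{k-1}}{\mu_k}-1\Big)e_k+\frac2{\mu_k}\Big(\frac{g_k}c-r_k\Big).$$
For $k=1,2,3$, the value of the right side at $d_3$ and at $d_4$ tends to $0$. The 3-cyclic monotonicity of $A$ gives $\langle d_3,v_3-v_2\rangle+\langle d_4,v_4-v_2\rangle\ge0$. Hence
$$m_{13}+m_{14}+m_{24}\le o(1).$$

Third, (4), (16) and (17) give $\phi(x_k,x_{k+1})/c\to1$ for $0\le k\le4$. Repeated use of (5) then shows that
$$0\le\frac{\phi(x_0,x_5)}c=\frac1c\sum_{k=0}^4\Big(\phi(x_k,x_{k+1})+2\langle x_k-x_0,Jx_{k+1}-Jx_k\rangle\Big)=5-2\sum_{l\le k}m_{kl}+o(1).$$

Adding the three parts, we obtain
$$L^{-1}\langle x_4-x_0,Bx_4-Bx_0\rangle=\sum_{k,l=1}^4m_{kl}\le-\frac12+o(1).$$
This contradicts the monotonicity of $B$. □

**Theorem 4.5.** *Let $E$ be uniformly smooth and satisfy (2) and (S). Let $C\subset E$ be closed and convex, let $A$ be maximal monotone and 3-cyclically monotone with $D(A)\subset C$, and let $B:C\to E^*$ be monotone and $L$-Lipschitz continuous. Suppose that $F=(A+B)^{-1}0\ne\emptyset$, that (3) holds, and that*
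$$\sup_n\lambda_n\le(1+\varepsilon)\frac c{2L},$$
*where $\varepsilon=\varepsilon(\Theta)>0$ is given by Lemma 4.4. Then every sequence (1) converges strongly to $\Pi_Fu$.*

*Proof.* By (4), $(J+rA)^{-1}$ is $1/c$-Lipschitz continuous. So for $0<r<c/L$ and $x^*\in E^*$, the map $x\mapsto(J+rA)^{-1}(x^*-rBx)$ is a contraction of $C$. Hence $J+r(A+B)$ is onto, and $A+B$ is maximal monotone by Theorem 2.1. In particular, $z=\Pi_Fu$ is defined.

**(i) The energy.** Following [6, 7], put
$$a_n=\phi(z,x_n)-c\mu_{n-1}\langle x_n-z,e_n\rangle+\frac c2\|d_n\|^2.$$
Since $\mu_{n-1}\le6/5$, (4) gives
$$\frac c4\|x_n-z\|^2\le a_n\le2\phi(z,x_n)+c\|d_n\|^2.$$
By Lemma 4.3 there is therefore $K_1$, depending only on $\Theta$, with
$$a_n\le K_1\big(\phi(z,x_k)+D_n\big)\qquad(n\le k\le n+4).\tag{18}$$
Monotonicity gives $\langle x_{k+1}-z,v_{k+1}+Bx_{k+1}\rangle\ge0$. Multiplying by $2\lambda_k$ and using (5) and (15), we get
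$$a_{k+1}+q_k\le a_k+2\langle x_{k+1}-z,g_k\rangle.\tag{19}$$
By (4), the last term is at most
$$\frac\varepsilon2\phi(x_{k+1},x_k)+\frac2{\varepsilon c}\|g_k\|^2+\alpha_k\big(2\langle x_k-z,Ju-Jz\rangle-\phi(z,x_k)-c\|x_k-z\|^2\big).$$

Fix $\eta>0$. Since $\|g_k\|\le\alpha_k(\|u\|+\|z\|+\|x_k-z\|)$ and $\alpha_k\to0$, for large $k$ we have
$$\frac3{\varepsilon c}\|g_k\|^2\le\alpha_k\Big(\eta+\frac c2\|x_k-z\|^2\Big).$$
Put $t_k=2\langle x_k-z,Ju-Jz\rangle-\frac c2\|x_k-z\|^2$. Summing (19) over five steps and applying Lemma 4.4, we obtain for large $n$
$$a_{n+5}+\frac\varepsilon2D_n\le a_n+\sum_{k=n}^{n+4}\alpha_k\big(\eta+t_k-\phi(z,x_k)\big).\tag{20}$$

**(ii) A bound for $t_k$.** We claim that there is $K_\eta$ such that $t_k\le\eta+K_\eta D_n$ for all large $n$ and $n\le k\le n+4$.

If not, there are $n_j\to\infty$ and $k_j\in[n_j,n_j+4]$ with $t_{k_j}>\eta+jD_{n_j}$. By its definition, $t_k$ is bounded above, so $D_{n_j}\to0$. Since $t_{k_j}>0$, the sequence $\{x_{k_j}\}$ is bounded, and we may assume that $x_{k_j}\rightharpoonup w$.

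Both $d_{k_j}$ and $d_{k_j+1}$ tend to $0$. By (3), (15) and the uniform continuity of $J$ on bounded sets, $v_{k_j+1}+Bx_{k_j+1}\to0$. Maximality of $A+B$ gives $w\in F$. Thus
$$\limsup_j t_{k_j}\le2\langle w-z,Ju-Jz\rangle\le0,$$
which is a contradiction.

**(iii) Convergence.** Let $\beta_n=\sum_{k=n}^{n+4}\alpha_k$. Insert (18) and the bound from (ii) into (20). Since $\beta_n\to0$, the term $(1+K_\eta)\beta_nD_n$ is absorbed by $\frac\varepsilon2D_n$ for large $n$. We are left with
$$a_{n+5}\le(1-\beta_n/K_1)a_n+2\eta\beta_n.$$
The sum of $\beta_n$ over each residue class modulo $5$ diverges, so $\limsup a_n\le2K_1\eta$. As $\eta$ is arbitrary, $a_n\to0$, and hence $x_n\to z$. □

## 5. Deduced results

Let $E$ be 2-uniformly convex and uniformly smooth. Denote by $\tau(E)$ the supremum of the numbers $\tau$ for which Theorem 2.2 remains true in $E$ under the restriction $\sup\lambda_n<\tau c_E/L$. Nakajo's theorem says that $\tau(E)\ge1/2$. We first show that equality can be produced by renorming.

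**Theorem 5.1.** *Let $X$ be a 2-uniformly convex and uniformly smooth space of dimension at least five, possibly infinite. Let $0<c<1$ and $c\le c_X$. Then $X$ has an equivalent uniformly smooth norm such that the resulting space $\widetilde X$ satisfies $c_{\widetilde X}=c$ and $\tau(\widetilde X)=1/2$. If $X$ is a Hilbert space, the new norm can be chosen arbitrarily close to the original one.*

*Proof.* Let $Y\subset X$ be a closed subspace of codimension five, and let $E$ be the space of Theorem 3.3. Then $\widetilde X=E\oplus_2Y$ is isomorphic to $X$. Its duality mapping acts componentwise, so it is uniformly smooth and $c_{\widetilde X}=c$.

The mapping $(x,y)\mapsto(Bx,0)$ is monotone and $1$-Lipschitz continuous, and it has a zero. The first component of (1) for this mapping is the iteration of Theorem 3.3(c). Hence $\tau(\widetilde X)=1/2$. In a Hilbert space, use the orthogonal decomposition and Theorem 3.3(a). □

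The choice $\omega(t)=t\log(e/t)$ for $0<t\le1$, with $\omega(0)=0$ and $\omega(t)=1$ for $t>1$, shows that $\tau(E)=1/2$ is possible when $J$ is log-Lipschitz on bounded sets. Our last result shows that the logarithm cannot be dropped.

**Theorem 5.2.** *We have $\tau(E)>1/2$ if $E=L_p$ with $1<p\le2$, or if $E$ is smooth and 2-uniformly convex and $J$ is Lipschitz continuous. In $L_p$, Theorem 2.2 holds for*
$$\sup_n\lambda_n\le(1+\varepsilon_p)\frac{p-1}{2L},$$
*where $\varepsilon_p>0$ depends only on $p$. However, the infimum of $\tau(E)$ over the 2-uniformly convex norms on $\mathbb R^5$ that are $C^\infty$ away from the origin equals $1/2$.*

*Proof.* The first two assertions follow from Examples 4.1 and 4.2 and Theorem 4.5, with $A$ the subdifferential of the indicator function of $C$.

For the last assertion, fix $c\in(0,1)$ and $\lambda\in(c/2,1]$. Carry out the proof of Theorem 3.3 with the single perturbation $\Psi$ belonging to $\lambda$. The resulting norm is $C^\infty$ away from the origin and satisfies (2), and step (iv) applies to the constant step size $\lambda$. Hence $\tau(E)\le\lambda/c$. Now let $\lambda\downarrow c/2$. □
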